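# Most Activation Functions Cannot Win the Lottery Without Excessive Depth, Width, or Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

For a large class of activation functions, a target network of depth $L$ is known to have a strong lottery ticket in a random network of depth $L+1$ and logarithmically larger width. For smooth activation functions, this result adapts the initialization to the error $\epsilon$ and uses weights as large as a power of $1/\epsilon$. We ask what it costs to give up this adaptation, and we answer the question for almost every $C^r$ activation function, $r\ge3$. With $U[-1,1]$ initialization and width $w\ge C\log(1/\epsilon)$, the least depth at which a fixed nonconstant target has a ticket is $\Theta(1+\log(1/\epsilon)/\log w)$. In particular, every bounded depth requires polynomial width. The lower bound follows from a rigidity theorem: networks of different depths stay polynomially far apart, even if the approximating network is the deeper one. The matching construction runs Newton's method inside the ticket. It also applies to tanh, sigmoid, softplus, GELU, and SiLU.

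## 1 Introduction

The strong lottery ticket hypothesis [17] holds that pruning alone can turn a randomly initialized network into a good model. Its proofs fix a target network and show that a larger random source network contains a subnetwork, the lottery ticket (LT), that is $\epsilon$-close to the target. For ReLUs, a source of twice the target's depth has to be wider only by a logarithmic factor [16]. Burkholz [2] reduced the depth from $2L$ to $L+1$ and covered most activation functions, including every smooth $\phi$ with $\phi'(0)\ne0$.

This generality has a price that does not show in the size of the source. The extra layer has to act linearly. It is therefore initialized at a tiny scale, and the next layer at the reciprocal scale. For tanh, the latter is $\epsilon^{-1/2}$ up to logarithmic factors, whereas ReLUs work with $U[-1,1]$ weights for every $\epsilon$.

Do most activation functions need these large weights? If so, can additional depth replace them? We show that both answers are yes. For almost every smooth activation function, a source of depth $L_s$, width $w$, and weight scale $\sigma\ge1$ needs
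$$L_s\log(w\sigma)\ \ge\ c\log(1/\epsilon),$$
whatever the nonconstant target. At $\sigma=1$, this bound is attained up to a constant factor for every width $w\ge C\log(1/\epsilon)$.

**Contributions.**
1) We prove that, for almost every $C^r$ activation function, a nonconstant network determines its depth in a stable way. Every network of another depth incurs an error that is inverse polynomial in the product of its layer widths and weight scales.
2) We deduce that, at bounded depth and scale, every nonconstant target requires width $\epsilon^{-\Omega(1)}$. Hence the dependence of the initialization on $\epsilon$ in [2] cannot be removed.
3) We construct LTs with logarithmic overparametrization and $U[-1,1]$ initialization for every Lipschitz activation function that is $C^3$ near $0$ with $\phi'(0)\neq0$. Their depth matches the lower bound.

**Related Literature.** The first existence proof [14] needed polynomial width, which was improved to logarithmic overparametrization in [15, 16]. Extensions cover biases [7], convolutional and residual layers [3], and quantized weights [12]. The treatments of smooth activation functions in [2, 3] rescale the weights with $\epsilon$. The counting lower bound of [16] is logarithmic in $1/\epsilon$, and a polynomial bound is known for pruning whole neurons from one hidden ReLU layer [6]. Our bound allows arbitrary weight pruning at any depth.

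For ReLUs, depth can replace width [4] or large weights [19] because signals can pass through a layer undistorted. This is the property that we lack. Exact identifiability has been studied for tanh [5], for specially constructed nonlinearities [20], and for ReLUs [8], and [18] proves a depth hierarchy for ReLUs. Our rigidity theorem is quantitative, holds for all parameter values, and separates depths in both directions.

We borrow several tools. Random multiscale series, analyzed one scale at a time, are a familiar source of hard target functions (see, e.g., [21]). Here the series perturbs the activation function and thus enters the target and all its approximants at once. Our construction uses the neuron copies of [2], small-signal identities and squares as in [11], an inverse-free Newton iteration [9], and precision doubling [1].

## 2 Constructing and Excluding Lottery Tickets

Informally, we show that an LT requires the product of all layer widths and scales to be at least a power of $1/\epsilon$, and that this product can be spread over many narrow layers of unit scale. Complete proofs are given in the appendix.

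**Background and Notation.** A network of depth $L$ with architecture $[n_0,\dots,n_L]$ maps $x^{(0)}\in[-1,1]^{n_0}$ to $x^{(L)}$ by
$$x^{(l)}=\phi(h^{(l)}),\qquad h^{(l)}=W^{(l)}x^{(l-1)}+b^{(l)}.$$
The target $f_t$ has depth $L_t$ and parameters in $[-1,1]$. The source $f_s$ has depth $L_s$ and the same activation function, input dimension, and output dimension. Pruning sets some of its parameters to zero. The result is an *$\epsilon$-LT* if each output component is uniformly within $\epsilon$ of that of $f_t$.

**Assumption 2.1** (Initialization). The source parameters are independent, with $w^{(l)}_{ij}\sim U[-\sigma_l,\sigma_l]$, $b^{(1)}_i\sim U[-\sigma_1,\sigma_1]$, and $b^{(l)}_i=0$ for $l>1$. The source has *unit scale* if all $\sigma_l=1$.

Unit scale is the convenient initialization of [2]. If the parameters in layer $l$ of any network are restricted to $[-\sigma_l,\sigma_l]$ with $\sigma_l>0$, we define its *gain* as
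$$\prod_l(n_{l-1}+1)\lceil\sigma_l\rceil .$$

Fix an integer $r\ge3$. Let $\mathcal C^r$ be the Banach space of $C^r$ functions on $\mathbb R$ with finite norm
$$\|\phi\|_r=\max\{|\phi(0)|,\|\phi'\|_\infty,\dots,\|\phi^{(r)}\|_\infty\}.$$
It contains tanh, sigmoid, softplus, GELU, and SiLU. We give the word "most" its standard meaning in infinite dimensions.

**Definition 2.2** (Prevalence [10]). A property holds for *almost every* $\phi\in\mathcal C^r$ if its exceptions lie in a Borel set $\mathcal N$ and there is a random function $\xi$ with compactly supported law such that $\mathbb P(\phi_0+\xi\in\mathcal N)=0$ for every $\phi_0\in\mathcal C^r$.

In finite dimensions, this is the Lebesgue notion. Such properties hold on dense sets and are preserved under finite intersections [10]. An example is $\phi'(0)\ne0$.

**Lottery Tickets as Subnetworks.** The construction of [2] represents each target neuron by a block of copies. A neuron in the next layer realizes a target weight by keeping a subset of its edges from one block with the right sum. This step works at unit scale. The difficulty is to obtain the first blocks, because the first source layer offers only differently distorted versions $\phi(w_1x),\phi(w_2x),\dots$ of an input $x$. We first show that, for typical $\phi$, no construction can remove this distortion cheaply.

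### 2.1 Depth Rigidity

A *scalar network* of depth $L\ge0$ has one input $x\in[-1,1]$, then $L$ layers, and finally a real-valued affine read-out. The read-out contributes one more factor to the gain.

Let $F$ and $f$ be scalar networks and $E=F-f$. For a neuron $v$ of either network, let $h_v(x)$ be its pre-activation and $y_v=\phi(h_v)$ its output. Let $g_v(x)$ be the derivative of $E$ with respect to $y_v$, as computed by backpropagation. We call
$$q_v(x)=g_v(x)\,y_v'(x)$$
the *flux* through $v$. By the chain rule, the fluxes in each layer of $F$ sum to $F'$, and those in each layer of $f$ sum to $-f'$. If the depths are $L_F$ and $L_f$, then
$$\sum_v q_v=L_FF'-L_ff'=(L_F-L_f)f'+L_FE'. \tag{1}$$
The total flux thus detects a difference in depth. The next lemma says that a small error forces fluxes to cancel among neurons with nearly equal pre-activations.

**Lemma 2.3** (Flux balance). *For almost every $\phi\in\mathcal C^r$ there is an integer $C$ with the following property. Let $\Gamma\ge C$ be an integer, let $F,f$ be scalar networks of gain at most $\Gamma$, and let $A$ be any set of their neurons. Then the points $x\in[-1,1]$ that satisfy all of*

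*(a) $|E(x)|\le\Gamma^{-C}$,*

*(b) $|\sum_{v\in A}q_v(x)|\ge1/\Gamma$,*

*(c) $|h_u(x)-h_v(x)|\ge1/\Gamma$ for all $u\in A$, $v\notin A$,*

*form a set of measure less than $1/\Gamma$.*

*Proof Outline.* We add many narrow bumps with independent heights to the activation function. To first order, a bump changes $E(x)$ in proportion to the sum of $g_v(x)$ over the neurons that it covers. At most points, neurons with close pre-activations also have close slopes. An unbalanced flux therefore yields a bump that affects $E(x)$, and this bump changes quickly with $x$. A small error then imposes more independent constraints on the heights than the networks have parameters. ∎

Taking all neurons for $A$ and using (1) gives the following.

**Theorem 2.4** (Depth rigidity). *For almost every $\phi\in\mathcal C^r$ there is an integer $C$ such that, for every integer $\Gamma\ge C$ and all scalar networks $F,f$ of different depths and gain at most $\Gamma$, the set*
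$$\{x\in[-1,1]:\ |f'(x)|\ge1/\Gamma,\ \ |F(x)-f(x)|\le\Gamma^{-C}\}$$
*has measure at most $1/\Gamma$.*

For a fixed nonconstant $f$, the error is thus $\Omega(\Gamma^{-C})$ in every $L^p$ norm. For pruning, we obtain a bound that also covers equal depths.

**Theorem 2.5** (LT non-existence). *For almost every $\phi\in\mathcal C^r$ there is $c>0$ such that the following holds for every nonconstant target and all sufficiently small $\epsilon$. Let the source have gain at most $\epsilon^{-c}$.*

*(i) If $L_s\ne L_t$, it contains no $\epsilon$-LT, whatever its parameter values are.*

*(ii) If $L_s=L_t$ and Assumption 2.1 holds, it contains an $\epsilon$-LT with probability at most $\epsilon^c$.*

*Proof Outline.* For (i), we restrict both networks to a line and apply Theorem 2.4. For (ii), Lemma 2.3 forces some source neuron to track a first-layer neuron of the target. Theorem 2.4, applied to the two pre-activations, places this source neuron in the first layer. There a single random weight has to match the target weight, which is unlikely. ∎

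Part (i) makes no distributional assumption, so it also covers the looks-linear initialization of [2]. At depth $L_t+1$ and polylogarithmic width, some layer must have scale $\epsilon^{-\Omega(1)}$.

### 2.2 Depth for Scale

Our construction needs no genericity.

**Assumption 2.6** (Activation function). $\phi$ is Lipschitz on $\mathbb R$ and $C^3$ in a neighborhood of $0$, and $\phi'(0)\ne0$.

Fix an interval $[-a_0,a_0]$ in the interior of this neighborhood on which $\phi'\neq0$. In the construction, $B$ exceeds a sufficiently large constant, and all constants depend only on $\phi$.

A first idea is to shrink the input until $\phi$ acts linearly on it, copy it, and amplify it again by a factor $B$ per layer. This fails because the first and last layers of such a chain distort the signal by an amount that does not decrease with its length. To describe the distortion, define the *cell*
$$\chi_{b,s}(u)=\frac{\phi(b+su)-\phi(b)}{s\,\phi'(b)},\qquad |b|\le a_0/2,\quad 0<|s|\le B^{-1/4}.$$
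We call $|s|$ its *amplitude*. A *wire* is a finite list of cells in which the amplitude grows by a factor of at most $B$ per step. We identify it with the composition of its cells. Since
$$\phi(b+su)=\phi(b)+s\phi'(b)\chi_{b,s}(u),$$
a chain of single neurons with parameters $O(B)$ computes a wire. A *run* is a wire whose amplitudes are monotone and change by a factor of at least $B^{1/4}$ per step.

If a wire $R$ ends with $\chi_{0,1/B}$, its last neuron outputs $\iota(R(x))$, where $\iota(u)=\phi(0)+\phi'(0)u/B$. Later layers can undo $R$.

**Lemma 2.7** (Recovery of the identity). *Let $R$ be a wire that consists of at most two runs and ends with $\chi_{0,1/B}$. For every integer $k\ge1$ there is a network that maps $\iota(R(x))$ to $\iota(\hat x)$ with $|\hat x-x|\le B^{-k}$ for all $|x|\le1$. It has width $O(1)$, parameters $O(B)$, neuron outputs $O(1)$, and a depth $N=O(k)$ that does not depend on $R$.*

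*Proof Outline.* Arithmetic is accurate at small amplitudes, but its result has to pass through a final amplifying run $Q$. We therefore compute the input $z$ with $Q(z)=x$. The network can test a guess by sending it through replicas of $Q$ and $R$, so Newton's method applies. A step at precision $B^{-p}$ takes $O(p)$ layers, and $p$ doubles in each step. ∎

### 2.3 Multi-layer Lottery Ticket Existence

**Theorem 2.8** (LT existence at unit scale). *Let $\phi$ fulfill Assumption 2.6. There is a constant $C$ such that the following holds for all $n,L\ge1$ and $\epsilon,\delta\in(0,1/2)$. Put $\Lambda=\log(1/\epsilon)+L\log(2nL)$, and let*
$$\rho\ge C\big(\Lambda+\log^2(1/\delta)\big).$$
*Then there is a depth $L_s\le C(L+\Lambda/\log\rho)$ such that, with probability at least $1-\delta$, a unit-scale source of depth $L_s$ and hidden widths at least $n\rho$ contains an $\epsilon$-LT for every target of depth $L$ with $n_0,\dots,n_L\le n$.*

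The term $L\log(2nL)$ allows for worst-case error propagation, since we bound only the entries of the target's weight matrices.

*Proof Outline.* A path of small random weights attenuates each input until it can be copied almost linearly. From then on, blocks of copies can emulate any network with weights $O(B)$, where $B=\Theta(\rho)$. They emulate an amplifier, the network of Lemma 2.7, and the target. The copies disagree slightly, and their disagreement can grow in every layer. It starts out quadratic in the attenuated amplitude, which leaves enough room for this growth. ∎

The two bounds combine to our main result.

**Corollary 2.9** (Optimal depth). *For almost every $\phi\in\mathcal C^r$ and every nonconstant target there is a constant $C$ such that the following holds for small $\epsilon$ and all $w\ge C\log(1/\epsilon)$. The least depth at which a unit-scale source of hidden width $w$ contains an $\epsilon$-LT with probability at least $1/2$ is*
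$$\Theta\Big(1+\frac{\log(1/\epsilon)}{\log w}\Big).$$
*The constants depend only on $\phi$ and the target.*

*Proof.* The source has gain at most $(w+1)^{L_s}$, so Theorem 2.5 gives the lower bound. Almost every $\phi$ fulfills Assumption 2.6, and Theorem 2.8 with $\rho=w/n$ and $\delta=1/4$ gives the upper bound. ∎

## 3 Discussion

For a typical smooth activation function, a source has to pay for accuracy in scale, width, or depth. The construction of [2] pays in scale. At unit scale, bounded depth requires polynomial width, and polylogarithmic width requires depth of order $\log(1/\epsilon)/\log\log(1/\epsilon)$. Both choices suffice, as does every trade-off between them.

Finite smoothness is not the cause. In Appendix B.2 one can take the bump heights $\alpha_j=2^{-j(6+\log j)}$, which make the perturbation $C^\infty$. The same proof then gives Lemma 2.3 and Theorem 2.4 with $\Gamma^{-C\log\log\Gamma}$ in place of $\Gamma^{-C}$. This still excludes polylogarithmic width at unit scale and every fixed depth $L_s>L_t$.

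The lower bound holds for functions arbitrarily close to tanh or GELU in $\mathcal C^r$, but it makes no claim about these analytic functions themselves. For them we prove only the upper bound. We have also not optimized the exponent $c$, so the lower bound is an asymptotic statement.

## A Subset Sum Approximation

We use Lueker's theorem [13] in the form stated in [16]. There is an absolute constant $C$ such that, if $X_1,\dots,X_m\sim U[-1,1]$ are independent and $m\ge C\log(2/\eta)$, then with probability at least $1-\eta$ every $z\in[-1/2,1/2]$ is within $\eta$ of a subset sum. We need a routine extension to larger $z$ (compare [4]).

**Lemma A.1.** *For $0<a\le a'$ there is $c>0$ with the following property. Let $m\ge1/c$, and let $X_i\sim U[-a_i,a_i]$, $i\le m$, be independent with $a\le a_i\le a'$. With probability at least $1-e^{-cm}$, every $z\in[-cm,cm]$ is within $e^{-cm}$ of a subset sum.*

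*Proof.* Each of the following claims fails with probability $e^{-\Omega(m)}$. By a Chernoff bound, $\Omega(m)$ variables satisfy $|X_i|\le a$. Given their indices, they are independent and uniform on $[-a,a]$. Split them into two halves. The first half contains $\Omega(m)$ values above $a/2$ and $\Omega(m)$ values below $-a/2$. Partial sums of these come within $a/2$ of every $z\in[-cm,cm]$. By Lueker's theorem, the second half approximates every remainder in $[-a/2,a/2]$ up to $e^{-\Omega(m)}$. ∎

## B Proofs

### B.1 Two Elementary Estimates

**Lemma B.1.** *Let $u\in C^2[-1,1]$, $|u''|\le M$, and $0<b\le M$. Then $\{|u|\le a,\ |u'|\ge b\}$ has measure at most $20aM/b^2$.*

*Proof.* Split $[-1,1]$ into at most $5M/b$ intervals of length at most $b/(2M)$. On an interval that meets the set, $|u'|\ge b/2$ throughout. Hence $|u|\le a$ holds on a subinterval of length at most $4a/b$. ∎

**Lemma B.2.** *For every $T\ge1$ there is an integer $\kappa\ge1$ with the following property. Let $\|\phi\|_2\le T$ and $|\zeta|,|\zeta'|,|\zeta''|\le1$. Let $F,f$ be scalar networks of gain at most $\Gamma$, with joint parameter vector $\theta$ and activation function $\phi+\tau\zeta$, $|\tau|\le1$. Then $G=\Gamma^\kappa$ bounds*

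- *the numbers of neurons and parameters,*
- *$|h_v|$, $|h_v'|$, $|h_v''|$, $|g_v|$, $|E''|$, and $|\partial_\tau^2E|$,*
- *the Lipschitz constants of $E$, $h_v$, and $q_v$ in $(\theta,\tau)$ for the maximum norm.*

*Moreover, $\partial_\tau E=\sum_vg_v\,\zeta(h_v)$.*

*Proof.* Each network has at most $\Gamma$ neurons and $O(\Gamma^2)$ parameters. Add a variable $e_v\in[-1,1]$ to the output of each neuron, so that $g_v=\partial E/\partial e_v$ at $e=0$. Differentiate along any direction in $(x,\theta,\tau,e)$ of maximum norm at most $1$.

Suppose that the outputs of layer $l-1$ and their first derivatives are bounded by $M\ge1$, and their second derivatives by $M^2$. For the input, this holds with $M=1$. Put $K_l=(n_{l-1}+1)\lceil\sigma_l\rceil\ge2$. The pre-activations of layer $l$ satisfy
$$|h|\le K_lM,\qquad|\dot h|\le2K_lM,\qquad|\ddot h|\le3K_lM^2.$$
By the chain rule, the hypothesis holds for layer $l$ with $6TK_lM$ in place of $M$. The read-out is treated like a pre-activation.

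Since $\prod_l6TK_l\le\Gamma^{1+\log_2(6T)}$, all first and second directional derivatives are polynomially bounded in $\Gamma$. Polarization bounds the mixed derivatives. This gives all the stated bounds, because $q_v=\partial_{e_v}E\cdot\partial_xy_v$. The last formula is the chain rule. ∎

### B.2 Proof of Lemma 2.3

For fixed $C$ and $\Gamma$, the set of $\phi$ for which the conclusion fails is closed. Indeed, there are finitely many architectures, integer scales, and sets $A$, and the parameters range over compact sets. Conditions (a)–(c) are closed in $(\theta,\phi)$, and measure at least $1/\Gamma$ passes to the limit by the reverse Fatou lemma. The exceptional set of the lemma is therefore Borel.

**Step 1: The perturbation.** Fix a smooth $\psi\ge0$ that vanishes outside $(-1,1)$ and satisfies $\sum_{i\in\mathbb Z}\psi(t-i)=1$. With independent $Z_{ji}\sim U[-1,1]$, put
$$\xi=\sum_{j\ge1}\xi_j,\qquad \xi_j(t)=\alpha_j\sum_{|i|\le4^j}Z_{ji}\,\psi(2^jt-i),\qquad\alpha_j=2^{-(r+3)j}.$$
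As $\|\xi_j\|_r=O(2^{-3j})$, the function $\xi\in\mathcal C^r$ depends continuously on $Z$ in the product topology. Its law thus has compact support.

Fix $\phi_0\in\mathcal C^r$ and let $\phi=\phi_0+\xi$. Let $T\ge1$ bound $\|\phi_0\|_2+\sum_j\|\xi_j\|_2$ for all $Z$. Let $\Gamma$ be large, take $G=\Gamma^\kappa$ from Lemma B.2, and choose $j$ with
$$G^{20}\le\omega:=2^j<2G^{20}.$$
Write $\alpha=\alpha_j\le\omega^{-6}$. Choose $C$, independently of $\Gamma$, so that $\Gamma^{-C}\le\alpha^2$. We condition on $\bar\phi=\phi-\xi_j$, so that only the variables $Z_i=Z_{ji}$ remain random.

**Step 2: Linearization.** Suppose that $F,f,A$ violate the conclusion. Round their parameters toward zero to multiples of $\alpha^2$. There are $\exp(O(G\log G))$ possible choices of architectures, rounded parameters, and $A$.

From now on, $E,h_v,y_v,g_v,q_v$ refer to the rounded networks with activation function $\bar\phi$. For a fixed choice, they do not depend on the $Z_i$. We can write $\xi_j=\tau\zeta$ with $\zeta$ as in Lemma B.2 and $\tau=O(\alpha\omega^2)$. By that lemma, every $x$ that originally satisfied (a)–(c) now satisfies
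$$\Big|\sum_{v\in A}q_v(x)\Big|\ge\frac1{2G},\qquad|h_u(x)-h_v(x)|\ge\frac1{2G}\quad(u\in A,\ v\notin A). \tag{2}$$
Taylor expansion in $\tau$ shows that it also satisfies
$$\Big|E(x)+\sum_vg_v(x)\xi_j(h_v(x))\Big|\le\alpha^2+G\alpha^2+G\tau^2\le\alpha/\omega.$$
Put $c_i(x)=\sum_vg_v(x)\psi(\omega h_v(x)-i)$. At each $x$, at most $2G$ of these coefficients are nonzero, and their indices satisfy $|i|\le\omega G+1\le4^j$. The last inequality becomes
$$\Big|E(x)/\alpha+\sum_iZ_i\,c_i(x)\Big|\le1/\omega. \tag{3}$$

Call $x$ *irregular* if two neurons satisfy $|h_u(x)-h_v(x)|\le2G/\omega$ and $|h_u'(x)-h_v'(x)|\ge G^{-6}$. By Lemma B.1, the irregular points have measure at most $80G^{16}/\omega\le1/(2G)$. Let $X$ be the set of regular points that satisfy (2), and let $S\subset X$ be the random subset where (3) holds. A violation implies that $S$ has measure $|S|\ge1/(2G)$ for one of the choices above. We fix a choice and bound the probability of this event.

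**Step 3: Each point of $X$ is sensitive to a bump.** Let $x\in X$. Sort the values $h_v(x)$ and cut the list at every gap larger than $2/\omega$. The resulting clusters have diameter at most $2G/\omega$. By (2), $A$ is a union of clusters, and one of them, $U$, satisfies $|\sum_{v\in U}q_v|\ge1/(2G^2)$.

We have $y_v'=\bar\phi'(h_v)h_v'$. Since $x$ is regular, all $u,v\in U$ satisfy
$$|y_u'-y_v'|\le TG^{-6}+2TG^2/\omega\le2TG^{-6}.$$
For every $u\in U$, it follows that
$$|y_u'|\,\Big|\sum_{v\in U}g_v\Big|\ge\frac1{2G^2}-2TG^{-4}\ge\frac1{4G^2}.$$
Using $|y_u'|\le T|h_u'|\le TG$ and $|\sum_{v\in U}g_v|\le G^2$, we obtain
$$\Big|\sum_{v\in U}g_v\Big|\ge G^{-4},\qquad|h_u'|\ge G^{-5}\quad(u\in U).$$

At most $2G$ bumps $\psi(\omega\,\cdot-i)$ are nonzero at a value of the cluster $U$, and they vanish on all other clusters. As the bumps form a partition of unity, their coefficients $c_i(x)$ sum to $\sum_{v\in U}g_v$. Hence there are an index $i$ and a neuron $u$ with
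$$|c_i(x)|\ge G^{-6},\qquad|h_u(x)-i/\omega|\le1/\omega,\qquad|h_u'(x)|\ge G^{-5}. \tag{4}$$
Let $i(x)$ be the least index for which some neuron satisfies (4). Lemma B.1 and a sum over $u$ give
$$|\{x\in X:i(x)=i\}|\le20G^{12}/\omega\le20G^{-8}\quad\text{for every }i. \tag{5}$$

**Step 4: Many independent constraints.** Let $K=G^3$. Call $(x_1,\dots,x_K)\in X^K$ *fresh* if $c_{i(x_k)}(x_{k'})=0$ whenever $k'<k$. Given $x_1,\dots,x_{k-1}$, this excludes at most $2GK$ values of $i(x_k)$. By (5), it excludes a set of points $x_k$ of measure at most $40G^{-4}\le1/(4G)$. So if $|S|\ge1/(2G)$, the fresh tuples in $S^K$ have measure at least $(4G)^{-K}$.

Now fix a fresh tuple. Its indices $i(x_k)$ are distinct. Reveal all other $Z_i$ first, and then $Z_{i(x_1)},\dots,Z_{i(x_K)}$ in order. Condition (3) at $x_k$ involves none of the variables revealed after $Z_{i(x_k)}$. By (4), its conditional probability is at most $G^6/\omega\le G^{-14}$. The tuple thus lies in $S^K$ with probability at most $G^{-14K}$. Fubini's theorem and Markov's inequality give
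$$\mathbb P\big(|S|\ge1/(2G)\big)\le(4G)^K\,(2G^{-14})^K\le e^{-G^3}.$$

By a union bound over the choices in Step 2, the conclusion fails at $\Gamma$ with probability at most $\exp(O(G\log G)-G^3)$. This is summable in $\Gamma$. By the Borel–Cantelli lemma, almost surely only finitely many $\Gamma$ fail. Enlarging $C$ excludes them. ∎

### B.3 Proof of Theorem 2.4

Let $C_0$ be the constant of Lemma 2.3, and take $C\ge2C_0$ large. By Lemmas B.1 and B.2, the points with $|E|\le\Gamma^{-C}$ and $|E'|\ge1/(2\Gamma^2)$ have measure at most $80\Gamma^{\kappa+4-C}\le1/(2\Gamma)$.

At every other point of the set in the theorem, (1) and $L_F\le\Gamma$ give
$$\Big|\sum_vq_v\Big|\ge\frac1\Gamma-\frac{\Gamma}{2\Gamma^2}=\frac1{2\Gamma}.$$
Apply Lemma 2.3 with $2\Gamma$ and with all neurons in $A$, so that (c) is vacuous. It shows that these points have measure less than $1/(2\Gamma)$. ∎

### B.4 Proof of Theorem 2.5

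Let $C\ge3$ be valid for both Lemma 2.3 and Theorem 2.4. Put $c=1/(3C^2)$ and $\Gamma=\lceil4\epsilon^{-c}\rceil$, so that $\epsilon\le\Gamma^{-2C^2}$ for small $\epsilon$.

Some output of the target is nonconstant along some axis-parallel line through the domain. Restricting to this output and line gives a fixed scalar network $f$ of depth $L_t$. An $\epsilon$-LT restricts to a scalar network $F$ of depth $L_s$ with $|F-f|\le\epsilon$. Absorbing the other inputs into the biases and adding a trivial read-out each cost a factor of at most $2$ in the gain. For small $\epsilon$, both networks thus have gain at most $\Gamma$.

(i) For small $\epsilon$, we have $|f'|\ge1/\Gamma$ on an interval of length greater than $1/\Gamma$. If $L_s\ne L_t$, this contradicts Theorem 2.4.

(ii) Group the first-layer neurons of $f$ by their pre-activation functions. Their fluxes sum to $-f'$. Hence some group $A$, with pre-activation $h(x)=wx+b$, has total flux bounded away from zero on an interval $I$. In particular, $w\ne0$. These objects depend only on $f$.

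Apply Lemma 2.3 with $\Gamma^{2C}$. Conditions (a) and (b) hold on $I$, so (c) fails on at least half of $I$. There are at most $2\Gamma$ neurons. Some $v\notin A$ therefore satisfies
$$|h_v-h|\le\Gamma^{-2C}\quad\text{on a set of measure at least }|I|/(4\Gamma)>\Gamma^{-2}.$$
Here $h$ is a scalar network of depth $0$. If $v$ lies in layer $l$, then $h_v$ is a scalar network of depth $l-1$. Theorem 2.4, applied with $\Gamma^2$, forces $l=1$.

So $h_v$ is affine. Its slope is within $2\Gamma^{2-2C}\le\Gamma^{-3}$ of $w$, and its intercept is within $2\Gamma^{-3}$ of $b$. For small $\epsilon$, this rules out the other first-layer neurons of $f$ and a pruned weight. Thus one of at most $\Gamma$ given first-layer source weights is within $\Gamma^{-3}$ of $w$. This requires $\sigma_1\ge|w|/2$ and has probability at most $2\Gamma^{-2}/|w|\le\epsilon^c$. ∎

### B.5 Proof of Lemma 2.7

If $\phi''$ vanishes on $[-a_0,a_0]$, all cells act as the identity and one neuron suffices. Otherwise, fix $t^*\in(-a_0,a_0)$ with $\phi''(t^*)\ne0$.

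Taylor's theorem gives $\|\chi_{b,s}-\mathrm{id}\|_{C^2[-5,5]}=O(|s|)$. By the chain rule, a composition of cells with small total amplitude $S$ is within $O(S)$ of the identity in $C^2[-4,4]$. Deleting cells of total amplitude $S'$ changes its values by $O(S')$, as one sees by deleting them one at a time.

**Step 1: The equation.** Let $I$ be the least integer with $2^I\ge8k$. Put $p_i=2^{i+1}$ and $t_i=C_2p_i$, where $C_2$ is a large absolute multiple of $8$. Define two runs with offsets $b=0$:

- $Q$ has amplitudes $B^{-p_I},B^{-p_I+1},\dots,B^{-1}$.
- $J$ has amplitudes $B^{-1/4},B^{-2/4},\dots,B^{-t_I/4}$.

In layers $1,\dots,t_I$, one chain of neurons stores the input by running $J$ on $R(x)$. The map $P=J\circ R\circ Q$ is a wire of at most four runs. Both $P$ and $Q$ are therefore within $O(B^{-1/4})$ of the identity in $C^2[-4,4]$. Put
$$z^*=Q^{-1}(x),\qquad y=J(R(x))=P(z^*),\qquad\lambda^*=1/P'(z^*).$$
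We will solve $P(z)=y$ approximately and then apply $Q$.

**Step 2: Arithmetic.** Fix $p=p_i$ with $0\le i<I$, and let $\nu=B^{-p}$. A *register* with value $u\in[-3,3]$ is a neuron with output $\phi(0)+\nu\phi'(0)u$. The following operations need width $O(1)$ and parameters $O(B)$.

*Affine maps and storage.* A neuron with pre-activation $\nu u$ is a register with value $u+O(\nu)$. So one layer forms affine combinations of registers with bounded coefficients, or stores a value, with error $O(\nu)$.

*Raising.* Suppose that $\nu'u$, with $\nu'<\nu$ and $|u|\le2$, is an affine function of a layer's outputs with bounded coefficients. Cells of amplitudes $B\nu',B^2\nu',\dots$, with the last one capped at $\nu$, put $u+O(\nu)$ into a register. This takes $\lceil\log_B(\nu/\nu')\rceil$ layers.

*Products.* We have
$$\phi(t^*+\nu u)+\phi(t^*-\nu u)-2\phi(t^*)=\phi''(t^*)\,\nu^2\big(u^2+O(\nu)\big).$$
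Raising from $\nu^2$ computes squares. Products follow from $uu'=(\frac{u+u'}2)^2-(\frac{u-u'}2)^2$. For $|u|,|u'|\le 5/4$, this takes $O(p)$ layers and has error $O(\nu)$.

*Evaluation of $P$.* Delete all cells of amplitude less than $\nu$ from $P$. Their total amplitude is $O(\nu)$, and at most $16p$ cells remain. The first cell of $P$ is deleted, and every retained cell that follows a deleted one has amplitude less than $B\nu$. The remaining cells thus form a wire that can be fed from a register and can write to one. It evaluates $P$ with error $O(\nu)$.

*Evaluation of $P'$.* Evaluate $P$ at $u+\sqrt\nu$ and at $u$ in parallel. The outputs of the two resulting registers differ by $\phi'(0)\nu^{3/2}(P'(u)+O(\sqrt\nu))$. Raising gives $P'(u)$ with error $O(\sqrt\nu)$ in $O(p)$ layers.

The layer counts $O(p)$ have absolute constants that do not depend on $C_2$.

**Step 3: The iteration.** Stage $i$, for $0\le i<I$, occupies the $t_i$ layers $t_i+1,\dots,t_{i+1}$ and uses $\nu=B^{-p_i}$. At its start, the storage chain holds $y+O(B^{-t_i/4})$ at amplitude $B^{-t_i/4}<\nu$. Raising puts $y+O(\nu)$ into a register within $t_i/4$ layers.

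Stage $0$ initializes $z$ with this value and sets $\lambda=1$. Later stages take $z$ and $\lambda$ from the previous stage, which only lowers their amplitude. Each stage computes
$$z^+=z-\lambda(P(z)-y),\qquad\lambda^+=\lambda\big(2-\lambda P'(z^+)\big) \tag{6}$$
and stores the results until it ends. For large $C_2$, this fits into the remaining layers. The total arithmetic error, including storage, is $O(p_i\sqrt\nu)=O(2^iB^{-2^i})$.

Suppose that $|z-z^*|,|\lambda-\lambda^*|\le e$ with $e$ small. Then all factors in (6) are bounded by $5/4$. In exact arithmetic, the mean value theorem gives
$$z^+-z^*=(z-z^*)(1-\lambda P'(\tilde z))=O(e^2)$$
for some $\tilde z$ between $z$ and $z^*$. With $a=P'(z^+)$, we also have
$$\lambda^+-1/a=-a(\lambda-1/a)^2,\qquad 1/a-\lambda^*=O(e^2).$$
The computed values thus have errors at most $C_1e^2+O(2^iB^{-2^i})$ for a constant $C_1\ge1$.

Put $e_i=B^{-2^i/8}/(2C_1)$. The initial errors are $O(B^{-1/4})\le e_0$. For large $B$, the arithmetic error of stage $i$ is at most $C_1e_i^2$, uniformly in $i$. Since $2C_1e_i^2=e_{i+1}$, induction shows that the final value satisfies $|z-z^*|\le e_I\le B^{-k}/2$.

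The last $p_I$ layers run $Q$ on $z$ and output $\iota(\hat x)$ with $\hat x=Q(z)$. As $Q$ is $2$-Lipschitz, $|\hat x-x|\le B^{-k}$. The depth is $N=t_I+p_I=O(k)$. All pre-activations lie in $[-a_0,a_0]$, so all outputs are $O(1)$. ∎

### B.6 Proof of Theorem 2.8

Put $B=\rho/C_3$ and $m=\lceil C_4B\rceil$. We choose $C_4\ge1$ so large that the range $[-cm,cm]$ of Lemma A.1 contains all weights $O(B)$ below. Every layer will use $O(nm)$ neurons, and we choose $C_3$ so that this is at most $n\rho$. The constant $C$ of the theorem is chosen last.

Let $k$ be the least integer with $2(nB)^{2L}B^{-k}\le\epsilon$, and take $N$ from Lemma 2.7. Set
$$\ell=2N+k+2,\qquad\eta=B^{-8\ell},\qquad L_s=16\ell+2+N+L.$$
Then $L_s=O(k)=O(L+\Lambda/\log\rho)$. Moreover,
$$\log(1/\eta)=O\big(\Lambda+L\log(B/L)\big)\le cm$$
if $C$ is large, since $B/L$ and $B/\Lambda$ are then large. Lemma A.1 therefore provides accuracy $\eta$.

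We reveal the source layer by layer and reserve disjoint sets of neurons for different steps. All parameters that we do not mention are pruned.

**Step 1: Constants.** Fix an interval $I_0\subset(0,1)$ on which $|\phi|$ is bounded away from zero. Each hidden layer keeps a pool of $C_5nm$ neurons with constant pre-activations in $I_0$. In the first layer, we select neurons whose biases lie in $I_0$ among $O(nm)$ candidates. In later layers, each pool neuron applies Lemma A.1 to its edges from the previous pool. If $C_5$ is large, the same lemma lets any neuron after the first layer realize the biases below, which are $O(nm)$, up to error $\eta$.

**Step 2: Attenuation.** For each input coordinate $x$, we choose a path through layers $1,\dots,10\ell$ with weights $w_i\in[B^{-1/2}/2,B^{-1/2}]$. The paths are disjoint and are chosen greedily among $2nm$ reserved neurons per layer. Each extension fails with probability at most
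$$(1-B^{-1/2}/4)^{nm}\le e^{-n\sqrt B/4}.$$
A path computes the composition $H$ of the cells $\chi_{b_i,s_i}$ with
$$b_1=0,\quad s_1=w_1,\qquad b_{i+1}=w_{i+1}\phi(b_i),\quad s_{i+1}=w_{i+1}\phi'(b_i)s_i.$$
Here $b_i=O(B^{-1/2})$, and $|s_1|$ and all ratios $|s_{i+1}/s_i|$ lie in $[B^{-0.6},B^{-0.4}]$. So $H$ is a run, and its last amplitude $s$ satisfies
$$B^{-6\ell}\le s\le B^{-4\ell}. \tag{7}$$

**Step 3: The first block of copies.** In the next layer, select $m$ out of $O(m)$ neurons whose weights from the end of the path lie in $[a_1/2,a_1]$. The constant $a_1>0$ is so small that their pre-activations lie in $[-a_0,a_0]$. By Taylor's theorem, their outputs are
$$A_j+sD_jH(x)+O(s^2),$$
with constants $A_j=O(1)$ and $|D_j|=\Theta(1)$.

In layer $10\ell+2$, take a block of $m$ neurons. Consider one of them, with incoming weights $V_j$. By Lemma A.1, it can keep a subset of them with $|\sum V_jD_j-1|\le\eta$. It cancels the constant $\sum V_jA_j=O(m)$ with the pool. Since $s^2\le\eta$, its output is within $O(m\eta)\le B^2\eta$ of $\phi(sH(x))$.

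**Step 4: The emulated network.** Starting from the ideal neurons $\phi(sH(x))$, one per coordinate, we define a network with freely chosen parameters.

For each coordinate, its first $6\ell$ layers continue a run with offsets $0$ and amplitudes $s,s\gamma,\dots,s\gamma^{6\ell}=1/B$. By (7), $B^{1/2}\le\gamma\le B$. Together with $H$, this run forms a wire $R$ as in Lemma 2.7. The next $N$ layers are the network of that lemma and output $\iota(\hat x)$.

The last $L$ layers evaluate the target at the recovered coordinates $\hat x$. Absorbing $\iota^{-1}$ into the first of them gives weights $O(B)$ and biases $O(nB)$. The target is $(nB)^L$-Lipschitz in the maximum norm, so the emulated network is within $(nB)^LB^{-k}\le\epsilon/2$ of it.

As in [2], we represent each neuron of this network by a block of $m$ source neurons, and each output by a single one. Every copy realizes each of its weights and its bias up to $\eta$ by Lemma A.1.

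**Step 5: Error propagation.** Suppose that all copies in a layer have error at most $\Delta$, and that the ideal outputs are bounded by $Y$. Source weights are bounded by $1$. A copy of a neuron with $d$ inputs in the next layer therefore has error
$$O\big(dm\Delta+(dY+1)\eta\big). \tag{8}$$
In the $6\ell+N$ layers before the target, $d$ and $Y$ are $O(1)$. An error bound $\Delta\ge\eta$ thus grows by a factor of at most $B^{7/6}$ per layer. After these layers, the error is at most
$$B^2\eta\,B^{7\ell+2N}=B^{-k}.$$
In target layer $l$, we have $d\le n$ and $Y=O((nB)^{l-1})$. Induction with (8) bounds the error by $(nB)^{2l}B^{-k}$. At the output, this is at most $\epsilon/2$, so the pruned source is an $\epsilon$-LT.

**Step 6: Probability.** We used $O(L_sn^2m)$ instances of Lemma A.1 and of Chernoff bounds for selecting neurons. Each fails with conditional probability $e^{-\Omega(m)}$. We also used at most $10\ell n$ path extensions. Since $L_s=O(B)$, the total failure probability is at most
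$$O(n^2B^2)\,e^{-\Omega(B)}+O(nB)\,e^{-n\sqrt B/4}\le\delta$$
if $C$ is large. Lemma A.1 holds for all admissible values simultaneously, and none of the selections depends on the target. The same event thus provides an $\epsilon$-LT for every target. ∎
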